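# How Useful Are Trolls? A Threshold at $2+\sqrt2$ for Non-Adaptive Link Classification in Signed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the links of a directed signed network can be classified using trollness and unpleasantness, the two node features of Le Falher and Vitale. The learner receives the exact features and the labels of $Q$ non-adaptively chosen edges. Its benchmark is $\Psi^*$, the error of the best rule that compares a score of the source with a score of the target. On every network with $n$ nodes and $m$ edges, a computationally unrestricted learner achieves $(2+\sqrt2+\varepsilon)\Psi^*+\tilde O(\varepsilon^{-1}n\sqrt{m/Q})$ expected mistakes. Two constructions show that this is the worst-case limit when $n\le Q\ll m\ll n^2$. The additive term is optimal up to a logarithm. Any fixed factor below $2+\sqrt2$ raises it to $\Omega(nm/Q)$, which, up to a logarithm, is what the labels give without the features. On complete bipartite networks, a linear-time classifier attains the same factor with a larger additive term.

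## 1 Introduction

Members of an online community often state their opinions of each other through votes, ratings, or friend and foe tags. The result is a directed graph with signed edges. Finding out that two users interact is usually cheaper than finding out the sign of the interaction, so one would like to predict most signs from a few.

Le Falher and Vitale [1] describe each user by two numbers. The *trollness* is the fraction of outgoing edges that are negative, and the *unpleasantness* is the fraction of ingoing edges that are negative. For a single feature their analysis is sharp in the limit: as the estimates improve, the mistake bound tends to the error of the best rule that assigns one sign to each user. Their most accurate classifier combines the two features by a line, and they do not analyse it. They name a two-feature complexity measure but leave it undefined.

In this work we determine how far such guarantees can be extended to two features. As the benchmark we take the best rule that gives each user one score as a source and one as a target, and we write $\Psi^*$ for its number of mistakes. To separate what the features contain from how well they are estimated, we reveal their exact values to the learner, in addition to $Q$ non-adaptively chosen labels.

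The answer has a threshold at $2+\sqrt2\approx3.41$. Consider worst-case guarantees of the form $\rho\Psi^*+R$, with $\rho>1$ fixed and $n\le Q\ll m\ll n^2$, and ignore logarithmic factors.

- For $\rho<2+\sqrt2$ the features do not help. With or without them, the best $R$ is of order $nm/Q$.
- For $\rho>2+\sqrt2$ they reduce the best $R$ to order $n\sqrt{m/Q}$, and no further.

The lower bounds hold for all non-adaptive learners, whatever their running time. Our matching learner for arbitrary graphs is not efficient, and serves to show that the lower bounds are tight. On complete bipartite graphs, which already force the factor $2+\sqrt2$, a majority vote on a grid in the feature plane attains that factor.

## 2 Related Work

The closest work after [1] is that of Le Falher, Cesa-Bianchi, Gentile and Vitale [2]. They justify the linear rule under a generative model. For arbitrary labelings they give an online bound relative to the better of the two one-feature measures. Active link classification has also been analysed relative to two-clusterings [3]. For $\Psi^*$, the best non-adaptive guarantee we know on arbitrary graphs is the standard counting bound recalled in Fact 2. With adaptive queries and no noise, Behnezhad and Ferrante [4], building on work of Khanna, Putterman and Song, use $O(n\log n)$ queries to recover a hidden order whose consecutive pairs are edges. Like our Lemma 4, their algorithm ranks nodes through a small ordered set of reference nodes.

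The two features are normalised row and column sums. Ryser [5] characterised the binary matrices determined by such sums, and discrete tomography studies the stability of this reconstruction [6]. Those bounds concern full matrices and are not linear in the error of the sums. The features can also be read as win counts. Coppersmith, Fleischer and Rudra [7] proved that sorting a tournament by wins is a 5-approximation for minimum feedback arc set. We instead allow any graph and any predictor, add a sample of labels, and find the optimal factor.

Our proofs borrow three techniques. Conditioning on a few variables to remove correlations is taken from Raghavendra and Tan [8, Lemma 4.5]; see also [9], and [10] for graphs of high degree. The packing argument is Dudley's [11], and the martingale on permutations is Maurey's [12].

## 3 Preliminaries and basic notation

Let $G(V,E)$ be a known directed graph without parallel edges, with $n=|V|$ and $m=|E|\ge1$. A *biclique* has an edge from each of its sources to each of its targets. A labeling is a vector in $\{-1,+1\}^E$, the true labeling is $y$, and $\delta$ is the Hamming distance. The fractions of negative edges leaving and entering node $i$ under a labeling $f$ are $t_f(i)$ and $u_f(i)$, set to $1/2$ if there are no such edges. We write $t=t_y$ and $u=u_y$.

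A labeling $h$ is a *score labeling* if there are reals $a_i,b_i$ for $i\in V$ such that
$$h_{i\to j}=-1\iff a_i>b_j .$$
After a small perturbation we may take all $2n$ scores distinct. Hence there are at most $(2n)!$ score labelings.

As in [1], a learner selects at most $Q$ edges using only $G$ and its own randomness. A *plain* learner then receives their labels. An *informed* learner also receives $t(i)$ and $u(i)$ for every node. We denote by $\mathrm{err}$ the number of mistakes on the remaining edges. We may assume that the output is correct on the queried edges, so $\mathrm{err}$ is its distance from $y$.

In Theorem 1 we further allow $B$ *advice bits*, which may be any function of $y$ and of the learner's randomness. They can encode $B$ adaptive queries, or parameters tuned on the whole labeling.

## 4 Link classification from the two features

Our classifiers accept estimates $\hat t,\hat u\in[0,1]^V$. The discrepancy of a labeling $f$ from these estimates is
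$$D(f)=\sum_{i\in V}\Big(d_{\rm out}(i)\,|t_f(i)-\hat t(i)|+d_{\rm in}(i)\,|u_f(i)-\hat u(i)|\Big).$$
An informed learner can take $D(y)=0$. Changing one label changes two counts by one each, so
$$|D(f)-D(f')|\le2\,\delta(f,f').\tag{1}$$
The *training set* of our classifiers consists of $Q\ge1$ uniform edges, drawn with replacement and independently of the estimates.

### 4.1 Predicting with a line

The rule of [1] thresholds $\hat t(i)+\hat u(j)$. It can fail on a score labeling, even with exact features and a free choice of slope.

**Fact 1.** *There are arbitrarily large bicliques with a score labeling on which every open or closed halfplane in the coordinates $(t(i),u(j))$ misclassifies at least $m/25$ edges.*

### 4.2 Predicting with a grid

The classifier $\mathrm{GRID}$ rounds the estimates to the nearest multiples of $1/\lceil Q^{1/3}\rceil$. The cell of an edge $i\to j$ is the rounded pair $(\hat t(i),\hat u(j))$. Each cell is predicted by the majority of its training labels, with ties broken arbitrarily. Training takes time $O(n+Q)$, and each prediction takes constant time.

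### 4.3 Predicting with a list

The classifier $\mathrm{LIST}$ also uses the topology. Given $\varepsilon\in(0,1]$, set
$$\gamma=1+\sqrt2,\quad \theta=\frac\varepsilon{10},\quad K=1+\Big\lceil\frac{\sqrt{Qm}}{n}\Big\rceil,\quad r=\Big\lceil n\sqrt{Q/m}\Big\rceil .$$

1. Among all distributions over lists $\mathcal F$ of at most $K^{17r}$ labelings, find one that minimises
$$\max_h\Big(\mathbb E\min_{f\in\mathcal F}\delta(f,h)-(1+\theta)\frac\gamma2D(h)\Big),\tag{2}$$
where $h$ ranges over the score labelings. This is a finite, very large linear program.
2. Draw $\mathcal F$ from this distribution.
3. Predict with a member of $\mathcal F$ that has the fewest training errors.

## 5 Link classification analysis

All proofs are in Appendix A.

### 5.1 Complexity measure

We define
$$\Psi^*(y)=\min\{\delta(h,y): h\text{ is a score labeling}\}.$$
Labelings that are constant on the outgoing edges of each node, or on the ingoing edges of each node, are score labelings. Thus $\Psi^*$ is at most each of the measures $\Psi_{\rm out}$ and $\Psi_{\rm in}$ of [1]. It is also at most the error of any line in the feature plane.

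The following standard bounds describe what the labels give on their own.

**Fact 2.** *(a) On every graph, some plain learner satisfies $\mathbb E\,\mathrm{err}\le(1+\varepsilon)\Psi^*(y)+O\big(nm\ln(2n)/(\varepsilon Q)\big)$ for all $y$ and all $\varepsilon\in(0,1]$.*

*(b) Let $G$ be a disjoint union of bicliques with $d$ sources and $d$ targets each, and let $n\le Q\le m/6$. There is a random score labeling on which every plain learner has $\mathbb E\,\mathrm{err}\ge nm/(16Q)$.*

### 5.2 Lower bounds

Our first construction limits the factor in front of $\Psi^*$.

**Theorem 1.** *Let $C\ge1$, $L\ge4$ and $M\ge40$ be integers. Let $G$ be the disjoint union of $C$ bicliques with $LM$ sources and $LM$ targets each. There is a random labeling that always satisfies*
$$\Psi^*(y)\le\Big(\frac{\sqrt2-1}2+\frac6L+\frac2M\Big)\frac mL,$$
*and on which every informed learner with $Q$ queries and $B$ advice bits has*
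$$\mathbb E\,\mathrm{err}\ge\Big(\frac{\sqrt2}2-\frac5M-10\sqrt{\frac{4Q/L+B}n}\Big)\frac mL .$$

The ratio of the two bounds tends to $2+\sqrt2$ when $L,M\to\infty$, $Q=o(Ln)$ and $B=o(n)$.

The idea is to mark a fraction $1-1/\sqrt2$ of the users. In certain blocks an edge is negative when either endpoint is marked, which happens with probability $1/2$. We erase the marks from the features by flipping other edges, each flip serving one source and one target. The learner then errs on half of each such block and also on the flips.

The second construction limits the additive term, whatever the factor.

**Theorem 2.** *Let $C,J,s\ge1$ and $L\ge2$ be integers. There is a graph with $n=2CLJs$ nodes and $m=nJs$ edges, and a random labeling that always satisfies $\Psi^*(y)\le ns/(2L)$, on which every informed learner with $Q\le m/(4Ls^2)$ queries has $\mathbb E\,\mathrm{err}\ge ns/4$.*

### 5.3 Upper bounds

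A single guarantee matches both constructions.

**Theorem 3.** *For every graph, labeling $y$, estimates $\hat t,\hat u$ and $\varepsilon\in(0,1]$, the classifier $\mathrm{LIST}$ satisfies*
$$\mathbb E\,\mathrm{err}\le(2+\sqrt2+\varepsilon)\Psi^*(y)+2D(y)+O\Big(\frac n\varepsilon\sqrt{\frac mQ}\,\ln\Big(2+\frac{Qm}{n^2}\Big)\Big).$$

For fixed $\varepsilon$, the last term is $o(m)$ as soon as $Q\gg n^2/m$. On graphs of large average degree this is far less than one label per node. If each feature is estimated from $k$ additional uniform queries at its node, then $\mathbb E D(y)\le m/\sqrt k$.

**Theorem 4.** *Let $G$ be a biclique and $y$ any labeling. Some function of $(t(i),u(j))$ misclassifies at most $(2+\sqrt2)\Psi^*(y)$ edges. Moreover, for all estimates and all $\varepsilon\in(0,1]$, the classifier $\mathrm{GRID}$ satisfies*
$$\mathbb E\,\mathrm{err}\le(2+\sqrt2+\varepsilon)\Psi^*(y)+2D(y)+O\big(m/(\varepsilon Q^{1/3})\big).$$

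We can now state the threshold precisely.

**Corollary 1.** *Fix $\rho>1$ with $\rho\ne2+\sqrt2$. There is $c>0$ such that the following holds whenever $n\le Q\le cm$ and $m\le cn^2$. Let $R$ be the least number such that $Q$ non-adaptive queries can guarantee $\mathbb E\,\mathrm{err}\le\rho\Psi^*(y)+R$ on all labeled graphs with at most $n$ nodes and at most $m$ edges. Within a factor $O_\rho(\ln n)$, the value of $R$ is:*

| | $\rho<2+\sqrt2$ | $\rho>2+\sqrt2$ |
|---|---|---|
| plain learners | $nm/Q$ | $nm/Q$ |
| informed learners | $nm/Q$ | $n\sqrt{m/Q}$ |

## 6 Conclusion

Exact trollness suffices to match the best rule with one sign per user. With two features the corresponding statement fails. In the range of Corollary 1, the features improve the worst-case rate of a non-adaptive learner only if it accepts a factor $2+\sqrt2$ over the best node scores. We do not know whether Theorem 3 can be achieved in polynomial time, or whether its logarithm is needed. The best additive term for queries chosen after seeing the features also remains open.

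## References

[1] G. Le Falher and F. Vitale. Even trolls are useful: efficient link classification in signed networks. arXiv:1602.08986, 2016.

[2] G. Le Falher, N. Cesa-Bianchi, C. Gentile and F. Vitale. On the troll-trust model for edge sign prediction in social networks. AISTATS, 2017.

[3] N. Cesa-Bianchi, C. Gentile, F. Vitale and G. Zappella. A correlation clustering approach to link classification in signed networks. COLT, 2012.

[4] S. Behnezhad and S. Ferrante. Optimal generalized sorting in polynomial time. arXiv:2612.27929, 2026.

[5] H. J. Ryser. Combinatorial properties of matrices of zeros and ones. Canad. J. Math., 1957.

[6] B. van Dalen. Stability results for uniquely determined sets from two directions in discrete tomography. arXiv:0804.0316, 2008.

[7] D. Coppersmith, L. Fleischer and A. Rudra. Ordering by weighted number of wins gives a good ranking for weighted tournaments. SODA, 2006.

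[8] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. arXiv:1110.1064, 2011.

[9] B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS, 2011.

[10] F. Brandão and A. Harrow. Product-state approximations to quantum ground states. STOC, 2013.

[11] R. M. Dudley. Central limit theorems for empirical measures. Ann. Probab., 1978.

[12] B. Maurey. Construction de suites symétriques. C. R. Acad. Sci. Paris, 1979.

## A Proofs

We begin with a standard bound on choosing from a finite list.

**Lemma 1.** *Let $\mathcal F$ be a fixed set of at most $S$ labelings, and let $\hat f\in\mathcal F$ have the fewest training errors. For every $\theta>0$,*
$$\mathbb E\,\delta(\hat f,y)\le(1+\theta)\Big(\min_{f\in\mathcal F}\delta(f,y)+\frac{m\ln S}{\theta Q}\Big).$$

*Proof.* Let $p_f=\delta(f,y)/m$, and let $\ell_f\sim\mathrm{Bin}(Q,p_f)$ be the number of training errors of $f$. Since $1-e^{-\theta}\ge\theta/(1+\theta)$, we have $\mathbb E e^{-\theta\ell_f}\le e^{-Qp_f\theta/(1+\theta)}$. Summing over $f$ and using Jensen's inequality gives
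$$\mathbb E\max_f\Big(\frac{\theta Qp_f}{1+\theta}-\theta\ell_f\Big)\le\ln S.$$
Evaluate at $\hat f$ and use $\mathbb E\ell_{\hat f}\le Q\min_fp_f$. ∎

**Proof of Fact 1.** Split each side into five equal classes with values $1,2,3,3,4$. Make an edge negative when the values of its endpoints sum to at least 5. This is a score labeling, and nodes of value $1,2,3,4$ have feature $\frac15,\frac35,\frac45,1$. The points $(\frac15,1)$ and $(1,\frac15)$ each carry $m/25$ negative edges. Their midpoint $(\frac35,\frac35)$ carries $m/25$ positive edges. By convexity, a halfplane misclassifies one of the three points. ∎

**Proof of Fact 2.** Part (a) is Lemma 1 applied to all score labelings.

For (b), order the targets of each biclique. Each source independently draws a uniform $\tau\in\{0,\dots,d\}$ and is negative on exactly its first $\tau$ targets. Fix the query set. If $q$ edges of a source are queried, their labels locate $\tau$ in one of $q+1$ intervals. Given an interval with $\ell$ values, the expected number of mistakes at this source is at least
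$$\sum_{k=1}^{\ell-1}\frac{\min(k,\ell-k)}\ell\ge\frac{\ell^2-1}{4\ell}.$$
This interval has probability $\ell/(d+1)$. By Cauchy–Schwarz, the source contributes at least $\frac14\big(\frac{d+1}{q+1}-1\big)$. There are $n/2$ sources and $m=nd/2$, so convexity in $q$ gives
$$\mathbb E\,\mathrm{err}\ge\frac{nm}{4(n+2Q)}-\frac n8\ge\frac{nm}{16Q}.\qquad∎$$

**Proof of Theorem 1.** Choose an integer $M_1$ within $3/2$ of $(1-1/\sqrt2)M$ such that 3 divides $M-M_1$. Put $\alpha=M_1/M$. Then $\alpha>1/4$, and
$$\Big|(1-\alpha)^2-\frac12\Big|\le\frac3M,\qquad\Big|\alpha(1-\alpha)-\frac{\sqrt2-1}2\Big|\le\frac2M.\tag{3}$$
Note that $m/L=CLM^2=nM/2$.

*The template.* In each biclique, split the sources into groups $1,\dots,L$ of size $M$, and do the same for the targets. Mark $M_1$ nodes in every group. Block $(g,g')$ consists of the edges from source group $g$ to target group $g'$. The *band* consists of the blocks with $g-g'\in\{0,1,2,3\}$ modulo $L$. The labels are as follows.

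- Outside the band, block $(g,g')$ is negative if $g>g'$ and positive otherwise.
- In a block $(g,g)$, an edge is negative exactly when at least one endpoint is marked.
- Every other band block is negative, except for a positive $(M-M_1)/3$-regular bipartite graph between its marked sources and its marked targets. Such a graph exists because $\alpha>1/4$.

An unmarked node has $M_1+3M$ negative band edges. A marked node has $4M-(M-M_1)$, which is the same number. Hence the features of a node depend only on its group.

*The value of $\Psi^*$.* In group $g$, give score $4g$ to marked targets, $4g+1$ to unmarked sources, $4g+2$ to unmarked targets and $4g+3$ to marked sources. These scores err only on the regular graphs and on the six band blocks of each biclique that have $g<g'$. Thus
$$\Psi^*\le CLM^2\alpha(1-\alpha)+6CM^2,$$
and (3) gives the first claim.

*The random labeling.* Obtain $y$ from the template by permuting the sources and the targets of each biclique, uniformly and independently. This preserves $\Psi^*$.

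Fix the learner's randomness, and with it the query set. Let $\Pi$ record the group of every node, and let $Q'$ be the number of queried band edges. Then $Q'$ is a function of $\Pi$, and $\mathbb EQ'\le4Q/L$.

Condition on $\Pi$. The features and the labels outside the band are now fixed, so the output lies in a fixed set of at most $2^{Q'+B}$ labelings. The permutations within the groups remain uniform and independent.

*One fixed output.* Let $Y_f$ count the band edges on which a fixed labeling $f$ differs from $y$. An edge of a block $(g,g)$ is positive with probability $(1-\alpha)^2$. Each of the $3m/L$ other band edges is positive with probability $\alpha(1-\alpha)/3<1/2$. By (3),
$$\mathbb EY_f\ge\Big(\frac12-\frac3M+\alpha(1-\alpha)\Big)\frac mL\ge\Big(\frac{\sqrt2}2-\frac5M\Big)\frac mL .$$

*All outputs.* Reveal the template positions of the $n$ nodes one at a time. For two possible positions of the next node, the completions correspond bijectively by exchanging two nodes of one group. Such an exchange changes $Y_f$ by at most $8M$. Each increment of the Doob martingale of $Y_f$ therefore has conditional range at most $8M$. Hoeffding's lemma gives
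$$\mathbb Ee^{\lambda(\mathbb EY_f-Y_f)}\le e^{8\lambda^2nM^2}\qquad(\lambda>0).$$
Taking the maximum over the possible outputs, we get
$$\mathbb E\max_f(\mathbb EY_f-Y_f)\le\inf_{\lambda>0}\Big(\frac{(Q'+B)\ln2}\lambda+8\lambda nM^2\Big)\le5M\sqrt{n(Q'+B)}.$$
Subtract this from the lower bound on $\mathbb EY_f$. Averaging over $\Pi$, using concavity of the square root and $nM=2m/L$, proves the second claim. ∎

**Proof of Theorem 2.** The graph consists of $C$ disjoint copies of the following. There are source layers $U_1,\dots,U_L$ and target layers $V_1,\dots,V_L$, each of size $Js$, with indices modulo $L$. We include all edges from $U_\ell$ to $V_\ell$ (first kind) and from $U_\ell$ to $V_{\ell+1}$ (second kind).

Colour the layers independently and uniformly with colours $1,\dots,J$, using each colour $s$ times per layer. An edge is negative if its source has a larger colour than its target, and positive if it has a smaller one. In each copy, the edges with both endpoints of a given colour form a *ring*. There are $CJ$ rings, each with $2Ls^2$ edges. Every ring draws an independent uniform sign. Its edges of the first kind get that sign, and its edges of the second kind get the opposite one.

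Delete from a ring of colour $k$ its $s^2$ edges between $U_1$ and $V_1$. Its layers now form a path, with one required inequality for each consecutive pair. These inequalities can be met by scores in $(k,k+1)$, and such scores also explain all edges between different colours. Hence $\Psi^*\le CJs^2=ns/(2L)$.

Every node has exactly $s$ negative ring edges, so the features are determined by the colouring. Each edge lies in a ring with probability $1/J$, and $Q\le m/(4Ls^2)=CJ^2/2$. The expected number of rings containing no query is therefore at least $CJ/2$. Given the colouring and the queried labels, the sign of such a ring is still uniform, so it causes $Ls^2$ expected mistakes. The total is at least $CJLs^2/2=ns/4$. ∎

**Notation for the upper bounds.** Split every node into a source copy and a target copy. This turns $G$ into a simple undirected graph on $N=2n$ vertices with the same $m$ edges. From now on $i$ and $j$ denote vertices of this graph, and $d_i$ is the degree of $i$.

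A negative edge is *won* by its source copy, and a positive edge by its target copy. In a score labeling, the larger score wins. Let $w_i(f)$ be the number of edges won by $i$ under $f$. Then
$$D(f)=\sum_i|w_i(f)-\hat w_i|,$$
where $\hat w_i=d_i\hat t(i)$ for a source copy and $\hat w_i=d_i(1-\hat u(i))$ for a target copy.

Suppose each vertex has a *level* in a finite ordered set. A *table* for an edge names its winner as a function of the levels of its endpoints. We require that raising the winner's level, or lowering the loser's, does not change the winner. A *system* $T$ has one table per edge, and $T(X)$ is the labeling it produces from a vector $X$ of levels.

The constant $\gamma=1+\sqrt2$ comes from the next inequality.

**Lemma 2.** *Let $U\subseteq[0,1]^2$ be closed under increasing either coordinate, with $(\frac12,\frac12)\notin U$. Let $p$ be the area of $U$ and $q$ the area of $U\cap(\frac12,1]^2$. Then $\min(p,1-p)\le\gamma q$.*

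*Proof.* Let $\alpha,\beta\le\frac12$ be the lengths of the intersections of $U$ with the horizontal and vertical lines through the centre. Put $\lambda=(\alpha+\beta)/2$.

By monotonicity, $U$ has area at most $\alpha/2$ in the lower half of the square and at most $\beta/2$ in the left half. So $p\le q+\lambda$. Also, $U$ contains the strips $(1-\alpha,1]\times(\frac12,1]$ and $(\frac12,1]\times(1-\beta,1]$. So $q\ge\lambda-\alpha\beta\ge\lambda(1-\lambda)$.

If $\lambda\le1-1/\sqrt2$, then $\lambda\le\sqrt2\,q$ and $p\le\gamma q$. Otherwise $q\ge(\sqrt2-1)/2$ and $\gamma q\ge\frac12$. ∎

We next show that uncertainty about the labels must be visible in the features, unless the levels are correlated. Here $I$ denotes mutual information in nats.

**Lemma 3.** *Let $T$ be a fixed system, $X$ a random vector of levels, and $g=T(X)$. There is a fixed labeling $f$ such that, for all $\theta\in(0,1]$,*
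$$\mathbb E\,\delta(f,g)\le(1+\theta)\frac\gamma2\,\mathbb ED(g)+\frac{14}\theta\sum_{\{i,j\}\in E}I(X_i;X_j).$$

*Proof.* When $X_i=k$, set $\xi_i=\mathbb P(X_i<k)+\zeta_i\,\mathbb P(X_i=k)$, where the $\zeta_i$ are fresh independent uniform variables on $[0,1]$. Then $\xi_i$ is uniform, $X_i$ is almost surely a nondecreasing function of $\xi_i$, and $I(\xi_i;\xi_j)=I(X_i;X_j)$. We view each table as a function of $(\xi_i,\xi_j)\in[0,1]^2$.

Let $\sigma_i=\operatorname{sgn}(\xi_i-\frac12)$. Since $\mathbb E\sigma_i=0$,
$$\mathbb ED(g)\ge\sum_i\mathbb E\big[\sigma_i(w_i(g)-\hat w_i)\big]=\sum_{e\in E}\mathbb E\,\sigma_{\mathrm{winner}(e)}.$$
Name the endpoints of $e$ so that $j$ wins at $\xi_i=\xi_j=\frac12$. Let $H$ be the indicator that $i$ wins, and let
$$W_e=\{H=1,\ \xi_i>\tfrac12>\xi_j\}.$$
We have $\sigma_{\mathrm{winner}(e)}=\sigma_j+(\sigma_i-\sigma_j)H$. By monotonicity, $H=0$ whenever $\xi_i<\frac12<\xi_j$. Thus $\mathbb E\sigma_{\mathrm{winner}(e)}=2\mathbb P(W_e)$, and
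$$\sum_e\mathbb P(W_e)\le\tfrac12\,\mathbb ED(g).\tag{4}$$

Let $\mathbb P'$ be the law under which $\xi_i$ and $\xi_j$ are independent and uniform. Let $f_e$ name the likelier winner under $\mathbb P'$. Lemma 2, in the coordinates $(\xi_i,1-\xi_j)$, gives $\mathbb P'(g_e\ne f_e)\le\gamma\,\mathbb P'(W_e)$.

Write $I_e=I(X_i;X_j)$. For every event $A$ determined by $(\xi_i,\xi_j)$,
$$\Big(\sqrt{\mathbb P(A)}-\sqrt{\mathbb P'(A)}\Big)^2\le\int\big(\sqrt{d\mathbb P}-\sqrt{d\mathbb P'}\big)^2\le I_e,$$
where the integral is over the laws of this pair. The first step is the triangle inequality in $L^2$. The second is the standard bound of squared Hellinger distance by relative entropy. Applying this to $\{g_e\ne f_e\}$ and to $W_e$ gives
$$\sqrt{\mathbb P(g_e\ne f_e)}\le\sqrt{\gamma\,\mathbb P(W_e)}+(1+\sqrt\gamma)\sqrt{I_e}.$$
Square, using $(a+b)^2\le(1+\theta)a^2+(2/\theta)b^2$ and $(1+\sqrt\gamma)^2<7$. Then sum over $e$ and apply (4). ∎

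The last lemma approximates score labelings using few levels and few systems.

**Lemma 4.** *Let $r\ge1$ and $K\ge2$ be integers, and let $h$ be a random score labeling. There are a fixed family $\mathcal T$ of at most $K^{15r}$ systems, and functions $T\in\mathcal T$ and $X\in\{0,\dots,K\}^N$ of $h$, such that*
$$\mathbb E\,\delta(T(X),h)\le N^2/r+3m/K.$$

*Proof.* Fix a vector $x$ of distinct scores for each score labeling.

*Landmarks.* Order the vertices uniformly at random, independently of $h$. Let $\Lambda$ be the first $\min(r,N)$ vertices. The *landmarks of $i$* are those of its first $\min(K,d_i)$ neighbours that lie in $\Lambda$.

Let $X_i$ be the number of landmarks of $i$ with score below $x_i$. Let $z_i(k)$ be the $(k+1)$-th smallest score among the landmarks of $i$, or $+\infty$ if there is none. Define a system $T_0$ as follows. At levels $(k,k')$, the edge $\{i,j\}$ is won according to the larger of $z_i(k)$ and $z_j(k')$, and ties go to a fixed endpoint.

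Suppose that $\{i,j\}$ is an edge with $x_i<x_j$. If a landmark of $i$ has score in $(x_i,x_j]$, then $z_i(X_i)\le x_j<z_j(X_j)$, so $T_0(X)$ is correct on this edge.

Let $\ell$ be the number of neighbours of $i$ with score in $(x_i,x_j]$. The earliest of them in the random order is a landmark, unless all of them miss $\Lambda$ or all of them miss the first $\min(K,d_i)$ neighbours. The edge is therefore wrong with probability at most
$$(1-r/N)_+^\ell+(1-K/d_i)_+^\ell .$$
For fixed $i$, each value $\ell\ge1$ occurs for at most one $j$. Summing over $\ell$ and $i$ gives $\mathbb E\delta(T_0(X),h)\le N^2/r+2m/K$. Fix a vertex order for which this holds on average over $h$.

*Few systems suffice.* Among the possible systems $T_0$, take a maximal family $\mathcal T$ in which any two members have different tables on more than $m/K$ edges. Let $T$ be a member of $\mathcal T$ closest to $T_0$. Replacing $T_0$ by $T$ adds at most $m/K$ errors.

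It remains to bound $\tau=(\ln|\mathcal T|)/r$, and we may assume $\tau\ge1$. Two members of $\mathcal T$ agree on $\lceil2K\tau r\rceil$ independent uniform edges with probability at most $|\mathcal T|^{-2}$. So some set of at most this many edges distinguishes all members.

Each table is determined by the relative order of at most $2K$ scores in $\Lambda$. The tables on the chosen edges are thus determined by the region containing $x|_\Lambda$ in an arrangement of $P\le2K^2(2K\tau r+1)$ hyperplanes, in dimension at most $r$. The number of regions is at most $\sum_{k\le r}\binom Pk\le(e(1+P/r))^r$. Hence
$$\tau\le1+\ln(6K^3\tau)\le1+\ln6+3\ln K+\tau/2,$$
which gives $\tau\le15\ln K$. ∎

**Proof of Theorem 3.** We first show that the minimum of (2) is at most
$$\Delta=6\Big(\frac{N^2}r+\frac{3m}K\Big)+\frac{14N^2\ln(K+1)}{\theta r}.$$
There are finitely many lists and score labelings, so the minimax theorem applies. It suffices to find, for every distribution of $h$, one list for which the expression in (2) has mean at most $\Delta$.

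Take $T$ and $X$ from Lemma 4, and let $g=T(X)$. For any vertices $i,v_1,\dots,v_r$, the chain rule gives
$$\sum_{k=0}^{r-1}I(X_i;X_{v_{k+1}}\mid T,X_{v_1},\dots,X_{v_k})\le\ln(K+1).$$
Sum over $i$ and average over independent uniform $v_1,\dots,v_r$. We obtain $k<r$ and fixed vertices such that $Z=(T,X_{v_1},\dots,X_{v_k})$ satisfies
$$\sum_{\{i,j\}\in E}I(X_i;X_j\mid Z)\le\sum_{i,j}I(X_i;X_j\mid Z)\le\frac{N^2\ln(K+1)}r.$$

The variable $Z$ takes at most $K^{15r}(K+1)^r\le K^{17r}$ values. Given $Z=z$, the system is fixed, and Lemma 3 supplies a labeling $f_z$. These labelings form our list. Averaging over $Z$ gives
$$\mathbb E\,\delta(f_Z,g)\le(1+\theta)\frac\gamma2\mathbb ED(g)+\frac{14N^2\ln(K+1)}{\theta r}.$$
By (1) and the triangle inequality, replacing $g$ by $h$ on both sides costs at most $(1+2\gamma)\mathbb E\delta(g,h)\le6\,\mathbb E\delta(g,h)$. Lemma 4 now gives the bound $\Delta$.

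Next let $h$ attain $\Psi^*(y)$. By (1), $D(h)\le2\Psi^*+D(y)$. The list drawn by the classifier therefore satisfies
$$\mathbb E\min_{f\in\mathcal F}\delta(f,y)\le\Psi^*+(1+\theta)\gamma\Big(\Psi^*+\frac{D(y)}2\Big)+\Delta .$$
The list is independent of the training set, so Lemma 1 yields
$$\mathbb E\,\mathrm{err}\le(1+\theta)^2\Big((1+\gamma)\Psi^*+\frac\gamma2D(y)\Big)+2\Delta+\frac{34\,mr\ln K}{\theta Q}.$$
With $\theta=\varepsilon/10$, the first term is at most $(2+\sqrt2+\varepsilon)\Psi^*+2D(y)$.

If $Qm\le n^2$, then $n\sqrt{m/Q}\ge m$ and the theorem is trivial. Otherwise $n\sqrt{Q/m}\ge n^2/m\ge1$, so $r\le2n\sqrt{Q/m}$. Each of $N^2/r$, $m/K$ and $mr/Q$ is then $O(n\sqrt{m/Q})$, and $\ln(K+1)=O(\ln(2+Qm/n^2))$. ∎

**Proof of Theorem 4.** Take any estimates, and let $\bar D$ be the discrepancy from them. Group the sources into classes of equal estimated trollness, and the targets into classes of equal estimated unpleasantness. A cell is the set of edges between two classes.

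Let $h$ attain $\Psi^*$. Permute its scores uniformly and independently within each class, and call the resulting labeling $g$. These permutations are automorphisms of the biclique that preserve the estimates, so $\bar D(g)=\bar D(h)$.

Use the permuted scores as levels. The endpoints of every edge have independent levels. Lemma 3 with $\theta\to0$ therefore gives a labeling $f$ with $\mathbb E\delta(f,g)\le\frac\gamma2\bar D(h)$.

The probability that an edge is negative under $g$ equals the fraction of its cell that is negative under $h$. Hence the labeling $f^*$ that takes the majority of $h$ in each cell has $\delta(f^*,h)\le\mathbb E\delta(f,g)$. By (1),
$$\delta(f^*,y)\le(1+\gamma)\Psi^*+\frac\gamma2\bar D(y).$$

With exact features, this is the first claim. For $\mathrm{GRID}$, use the rounded estimates and put $k=\lceil Q^{1/3}\rceil$, so that $\bar D(y)\le D(y)+m/k$. The classifier minimises the training error over at most $2^{(k+1)^2}$ labelings that are constant on cells. Lemma 1 with $\theta=\varepsilon/10$ gives the second claim. ∎

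**Proof of Corollary 1.** The upper bounds are Fact 2(a) and Theorem 3. For the lower bounds, take $c$ small enough in terms of $\rho$. Each graph below then has between $n/2$ and $n$ nodes, and between $m/8$ and $m$ edges.

For plain learners, apply Fact 2(b) to $\lfloor n/(2d)\rfloor$ bicliques with $d=\lfloor m/n\rfloor$. Since $\Psi^*=0$, we get $R=\Omega(nm/Q)$.

For informed learners and $\rho<2+\sqrt2$, apply Theorem 1 with $B=0$ and
$$L=\lceil\lambda Q/n\rceil,\qquad M=\lfloor m/(nL)\rfloor,\qquad C=\lfloor n/(2LM)\rfloor .$$
Choosing first $\lambda$ large and then $c$ small makes all correction terms in that theorem as small as we wish. Since $\sqrt2-\rho(\sqrt2-1)>0$, we get $R=\Omega_\rho(m/L)=\Omega_\rho(nm/Q)$.

For informed learners and any $\rho>1$, apply Theorem 2 with
$$L=\lceil4\rho\rceil,\quad s=\Big\lfloor\sqrt{m/(16LQ)}\Big\rfloor,\quad J=\lfloor m/(ns)\rfloor,\quad C=\lfloor n/(2LJs)\rfloor .$$
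This graph has $n'\ge n/2$ nodes and at least $m/4$ edges, so the condition on $Q$ holds. Therefore
$$R\ge\frac{n's}4-\frac{\rho\,n's}{2L}\ge\frac{n's}8=\Omega_\rho\big(n\sqrt{m/Q}\big).\qquad∎$$
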